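# How Private Is Greedy Clustering on a Noisy Spanning Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PTClust algorithm of Pinot et al. (2018) adds Laplace noise to the weights of a spanning tree, cuts the tree greedily, and publishes only the partition. Its noise is calibrated for one weight, although a neighboring input may move all $n-1$ weights by $\mu$. We show that PTClust does not have the privacy claimed for it, and we determine how much noise it needs. With at most $K\ge2$ cuts and $L=\ln(1/\delta)$, the smallest Laplace scale giving $(\epsilon,\delta)$-differential privacy is, in the usual range of $\epsilon$ and $\delta$,
$$\Theta\left(\frac{\mu}{\epsilon}\sqrt{(K+L)L}\;\ln\Big(2+\frac{n}{K+L}\Big)\right).$$
For few cuts, hiding the weights thus reduces the dependence on $n$ from $\sqrt n$ to $\ln n$. The upper bound holds for every validity index built from Separations and Dispersions, with no continuity assumption.

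## 1 Introduction

Cutting a minimum spanning tree is a classical way to find clusters of arbitrary shape. A validity index can decide both where to cut and when to stop. DBMSTClu (Morvan et al., 2017) works in this way, by comparing the edges around each cluster with the edges inside it.

Edge weights, however, often summarize the behavior of individuals. Suppose that vertices are drugs and that weights are computed from joint prescriptions. One patient can then affect many edges at once. Pinot et al. (2018) accordingly call two weight functions neighbors when they differ by at most $\mu$ on every edge. Their algorithm PTClust selects a spanning tree privately, adds Laplace noise of scale $2\mu/\epsilon$ to its weights, and runs DBMSTClu.

Their privacy proof treats the noisy weights as a private release (Th. 11 and 12 of the March 2018 version). This step is incorrect, because the weight vector has $\ell_1$-sensitivity $(n-1)\mu$. The standard repair increases the noise by a factor of order $\sqrt{n\ln(1/\delta)}$. But PTClust never publishes the weights. *How much of the missing privacy does the clustering itself supply?* The answer is not evident. Each greedy step depends on all the weights, every step reuses the same noise, and a small change in a light edge can change the index greatly.

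**Contributions:** 1) We prove that greedy cutting amplifies privacy for every index that depends on the weights through the cut edges and the Dispersions (Th. 3). 2) We prove that for DBMSTClu this bound is optimal up to a constant factor, from two cuts to an unlimited number (Th. 4). 3) We show that, with the published noise, the number of clusters alone distinguishes two neighboring inputs with exponentially small error (Th. 5).

## 2 Preliminaries

### 2.1 Notations

Let $T=(V,E)$ be a tree with at most $n$ vertices and positive edge weights. For $F\subset E$, the *clusters* of $F$ are the components of $T-F$. The Dispersion $\mathrm{DISP}(C)$ is the largest weight inside a cluster $C$, or $0$ for a singleton. The Separation $\mathrm{SEP}(C)$ is the smallest weight of an edge of $F$ incident to $C$. For $F\neq\emptyset$, set
$$\nu(C)=\frac{\mathrm{SEP}(C)-\mathrm{DISP}(C)}{\max(\mathrm{SEP}(C),\mathrm{DISP}(C))}\in[-1,1],\qquad \Phi_{DB}(F)=\sum_C|C|\,\nu(C).$$
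This is $|V|$ times the index DBCVI. DBMSTClu initializes DBCVI to $-1$, so we put $\Phi_{DB}(\emptyset)=-|V|$.

Throughout, $L=\ln(1/\delta)$ and
$$s^*=\frac{\mu}{\epsilon}\sqrt{(K+L)L}\;\ln\Big(2+\frac{n}{K+L}\Big).$$

### 2.2 Weight-differential privacy

The topology is public and the weights are private, as in Sealfon (2016). We use the neighboring relation of Pinot et al. (2018).

**Definition 2.1.** Functions $w,w':E\to\mathbb R$ are neighbors if $\|w-w'\|_\infty\le\mu$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(w)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in S]+\delta$ for all neighbors and all sets $S$ of outputs.

**Theorem 1** (Dwork et al., 2010). *For every $\delta>0$, the adaptive composition of $t$ mechanisms, each $(\eta,0)$-differentially private, is $\big(\eta\sqrt{2t\ln(1/\delta)}+t\eta(e^\eta-1),\,\delta\big)$-differentially private.*

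**Lemma 1** (Kairouz et al., 2015). *Let $P,Q$ be distributions with $e^{-\eta}Q\le P\le e^\eta Q$, where $\eta>0$, and let $\theta=\tanh(\eta/2)$. There are distributions $R_0,R_1$ such that*
$$P=\tfrac{1+\theta}2R_1+\tfrac{1-\theta}2R_0,\qquad Q=\tfrac{1-\theta}2R_1+\tfrac{1+\theta}2R_0 .$$

*Proof.* Take $R_1=(e^\eta P-Q)/(e^\eta-1)$ and $R_0=(e^\eta Q-P)/(e^\eta-1)$. ∎

### 2.3 Private selection from noisy data

Tight error bounds for releasing a spanning tree were obtained by Hladík and Tětek (2025) and Pagh et al. (2025), with further lower bounds by Imola et al. (2026). These results concern the choice of the tree, which is the first stage of PTClust.

The work closest to the second stage is one-shot top-$K$ selection. Qiao et al. (2021) showed that Laplace scale $O(\mu\sqrt{K\ln(n/\delta)}/\epsilon)$ protects the set of the $K$ largest noisy values. Cohen and Lyu (2023, Lemma 2.6) give a bound corresponding to $O(\mu\sqrt{(K+L)L}/\epsilon)$. This covers the rule "cut the $K$ heaviest edges", where candidates have independent scores. It does not cover DBMSTClu, and Th. 4 shows that the same bound is false there. Selecting each cut with the Exponential mechanism is another option, but it changes the algorithm and needs an index of small sensitivity.

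Our proofs borrow several ideas. Separating a private distribution into a common part and a rare informative part appears in Feldman et al. (2021) and Cohen and Lyu (2023). Our simulation and the second step of its analysis adapt the switching lemma of Håstad (1986). That simple computations cannot detect a small bias in many bits is known from the coin problem (Brody and Verbin, 2010; Cohen et al., 2014). Bounds based on circuit size do not suffice here, since an arbitrary index need not have small circuits, and polynomial size would only give $\ln n$ in place of $\ln(n/K)$. We use the structure of the tree instead.

For the lower bound, we make DBMSTClu evaluate the tribes function of Ben-Or and Linial (1985). Group privacy then gives the dependence on $\delta$, as in Steinke and Ullman (2016).

## 3 Privacy of tree-based clustering

We present 1) a class of greedy algorithms, 2) a simulation of these algorithms that reads few private bits, 3) the resulting privacy guarantee, and 4) its optimality.

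### 3.1 A framework for greedy cutting

**Definition 3.1** (Admissible index). An index $\Phi(F)$ is admissible if it is a measurable real function of $F$, of the weights of the edges of $F$, and of the Dispersions of the clusters of $F$.

The dependence on the topology is unrestricted. Both $\Phi_{DB}$ and the Dunn-type index $\min_C\mathrm{SEP}(C)/\max_C\mathrm{DISP}(C)$ are admissible, with any convention in degenerate cases.

**Algorithm 1:** $\mathcal M_{\Phi,K,s}(T,w)$

1. Set $X_e=\kappa(w(e)+sY_e)$, where the $Y_e$ are independent standard Laplace variables. Set $F=\emptyset$.
2. Repeat at most $K$ times. Among the *options* $F$ and $F\cup\{e\}$, $e\notin F$, choose the one maximizing $\Phi$ under the weights $X$. Stop if it is $F$. Otherwise replace $F$ by it.
3. Return the clusters of $F$.

Ties are broken by a fixed order of the edges, with stopping last. The map $\kappa:\mathbb R\to(0,\infty)$ is a fixed normalization.

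PTClust with nominal parameter $\epsilon_0$ first selects $T$ with the $(\epsilon_0/2,0)$-private algorithm PAMST. It then runs Algorithm 1 with $\Phi=\Phi_{DB}$, $K=n-1$, $s=2\mu/\epsilon_0$ and $\kappa(x)=(x+\tau)/p$. We replace nonpositive values by any fixed positive number. The shift $\tau$ can be absorbed into $w$, and $\Phi_{DB}$ is invariant under scaling. For lower bounds we may therefore take $\kappa(x)=x$ for $x>0$. The upper bound holds for every measurable $\kappa$.

### 3.2 Lazy simulation of greedy cutting

Suppose for now that each $X_e$ takes one of two known values $a_e\le b_e$. Write $z_e=1$ for the choice $b_e$ and $z_e=0$ for the choice $a_e$. Order the edges by decreasing $b_e$, with a fixed rule for ties.

**Definition 3.2** (Certificate). The *scan* of a cluster lists its edges in this order, up to and including the first one with $z_e=1$. If there is none, it lists them all. The *certificate* of $F$ under $z$ is the restriction of $z$ to $F$ and to the scans of the clusters of $F$.

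For a round of Algorithm 1, form the *list* of all entries $(F',c)$, where $F'$ is an option and $c$ is the certificate of $F'$ under some bit vector.

**Proposition 3.1.** *A certificate of $F'$ determines $\Phi(F')$. Sort the list by decreasing value of $\Phi$, breaking ties between options as in Algorithm 1 and remaining ties in a fixed way. Then the first entry whose certificate agrees with $z$ gives the greedy choice.*

*Proof.* If a scan stops at $e$ with $z_e=1$, every later edge $f$ of the cluster has $X_f\le b_f\le b_e=X_e$. Hence the scans determine the Dispersions, and the certificate determines $\Phi(F')$. Exactly one certificate of each option agrees with $z$, namely its certificate under $z$. The second claim follows. ∎

Let $\rho\in\{0,1,*\}^E$ and $y\in\{0,1\}^E$. Define $z=\rho\circ y$ by $z_e=y_e$ if $\rho_e=*$, and $z_e=\rho_e$ otherwise. The next algorithm has free access to $\rho$ and reads bits of $y$ one at a time. An edge is *known* if $\rho_e\ne*$ or if it has been inspected, in any round.

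**Algorithm 2:** one round of the lazy simulation

1. *Open* the first entry whose certificate agrees with $z$ on the known edges.
2. *Inspect*, in a fixed order, all edges of this certificate that were not inspected before. Inspecting an edge with $\rho_e=*$ *reads* $y_e$.
3. If the whole certificate agrees with $z$, choose its option and end the round. Otherwise return to step 1.

By Proposition 3.1, the simulation makes exactly the greedy choices. It is used only in the analysis, so the length of the lists does not matter.

**Theorem 2.** *Let $1\le K\le t\le n$ be integers, $\Lambda=\ln(en/t)$ and $\alpha=1/(400\Lambda)$. Let the $\rho_e$ be independent, equal to $*$ with probability $\alpha$ and uniform in $\{0,1\}$ otherwise. For every admissible index and every $y$, the simulation of at most $K$ rounds reads $t$ or more bits with probability at most $2e^{-t}$.*

*Proof.* See Section 6.1. ∎

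### 3.3 Private greedy cutting

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le1/e$ and $1\le K\le n-1$. If $s\ge Cs^*$, then $\mathcal M_{\Phi,K,s}$ is $(\epsilon,\delta)$-differentially private for every admissible $\Phi$ and every tree with at most $n$ vertices. This remains true if the order of the cuts is published.*

*Proof.* Fix neighbors $w,w'$ and let $\eta=\mu/s$. The two laws of each $X_e$ satisfy the hypothesis of Lemma 1, with $\theta\le\eta/2$. For each edge, draw one value from each of its two mixture components, independently. These values have the same law under $w$ and $w'$, so it suffices to prove the privacy inequality conditionally on them.

We are then in the setting of Section 3.2. The bits $z_e$ are independent, with mean $(1+\sigma_e\theta)/2$ under $w$ and $(1-\sigma_e\theta)/2$ under $w'$. The signs $\sigma_e$ are fixed by the conditioning.

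Let $t=\min(n,K+\lceil L\rceil+3)$, and take $\Lambda,\alpha,\rho$ as in Th. 2. Then $t\le3(K+L)$ and $\Lambda\le3\ln(2+n/(K+L))$. Hence
$$\theta':=\frac\theta\alpha\le200\Lambda\eta\le\frac{600\,\epsilon}{C\sqrt{(K+L)L}},$$
which is at most $1/2$ for large $C$. Draw independent bits $y_e$, independent of $\rho$, with mean $(1+\sigma_e\theta')/2$ under $w$ and $(1-\sigma_e\theta')/2$ under $w'$. Under either input, $\rho\circ y$ has the law of $z$. The law of $\rho$ does not depend on the input.

Run the simulation, and abort it if it reaches its $t$-th read. For fixed $\rho$, this is an adaptive composition of at most $t$ reads of fresh bits. Each has likelihood ratio at most $(1+\theta')/(1-\theta')\le e^{3\theta'}$ between the two inputs. By Th. 1, for large $C$ its output satisfies the privacy inequality with parameters $(\epsilon,\delta/2)$. The same holds after averaging over $\rho$.

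Unless it aborts, the simulation returns the greedy sequence of cuts. It never aborts if $t=n$. Otherwise, by Th. 2, it aborts with probability at most $2e^{-t}\le2e^{-4}\delta$ under either input. Passing from the simulation to Algorithm 1 therefore costs an additive term of at most $2(1+e)e^{-4}\delta<\delta/2$. ∎

**Corollary 3.1.** *On any connected graph with $n$ vertices, PTClust with parameter $\epsilon$, Laplace scale $2Cs^*$ and at most $K$ cuts is $(\epsilon,\delta)$-differentially private. With the same scale and no limit on the cuts, the privacy inequality holds for every set of partitions having at most $K$ clusters.*

*Proof.* Compose PAMST with Th. 3, each with parameter $\epsilon/2$. For the second claim, run both versions with the same randomness. If either returns at most $K$ clusters, they return the same partition. ∎

With probability $1-\beta$, the noise changes no weight by more than $s\ln(n/\beta)$. For $K=O(\ln n)$ and $\delta=1/\mathrm{poly}(n)$, the corollary uses scale $O(\mu\ln^2n/\epsilon)$, where the standard repair uses $\Theta(\mu\sqrt{n\ln n}/\epsilon)$. The error of PAMST is unchanged.

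### 3.4 The trade-off between noise and privacy

If the public graph is a tree, PAMST returns that tree. Lower bounds for Algorithm 1 thus apply to PTClust as a whole.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, $e^{-cn}\le\delta\le\min(\epsilon^2,10^{-7})$ and $2\le K\le n-1$. If $\mathcal M_{\Phi_{DB},K,s}$ is $(\epsilon,\delta)$-differentially private on all trees with at most $n$ vertices, then $s\ge cs^*$.*

**Theorem 5.** *Consider PTClust with its published scale $s=2\mu/\epsilon_0$, where $0<\epsilon_0\le1$.*

1. *Let $n=6M+1$. There are a tree on $n$ vertices, neighbors $w,w'$ and a threshold such that the number of clusters reaches the threshold with probability at least $1-e^{-c\epsilon_0^2n}$ under $w$, and at most $e^{-c\epsilon_0^2n}$ under $w'$. Here $c>0$ is absolute.*
2. *Suppose that the cuts are limited to $K$, with $2\le K\le n/40$. On some tree with $n$ vertices, the algorithm is not $(\epsilon,0)$-differentially private for any $\epsilon<\lfloor n/20\rfloor\ln(2-e^{-\epsilon_0/2})$.*

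*Proofs.* See Sections 7.3 and 7.4. ∎

Thus both the limit on the cuts and the positive $\delta$ are necessary for the gain in Corollary 3.1.

## 4 Two hard instances

Both instances have a center $o$, joined by edges called *spokes* to several subtrees. Weights are given in units of $s$, so the noise is standard Laplace. They depend on a shift $x\ge0$ and on a parameter $A$ that tends to infinity with everything else fixed. The inputs for shifts $x,x'$ are at $\ell_\infty$ distance $s|x-x'|$.

Only ratios matter. For a given $\mu/s$, every violation of privacy below occurs at some finite $A$. It therefore also occurs with $\tau=0$ and weights in $(0,1]$, once $\mu$ is small enough.

**Stars.** Let $k,M\ge1$ and $K\ge2$ satisfy $R:=1+(M+K)(k+1)\le n/5$. Join $o$ to the hubs of the following stars.

| Type | Number | Vertices in each | Leaf edge weight | Spoke weight |
|---|---|---|---|---|
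| giant | $1$ | $n-R$ | $A$ | $A^2$ |
| test | $M$ | $k+1$ | $A+x$ | $A^2$ |
| reference | $K$ | $k+1$ | $A^4$ | $A^5$ |

The reference stars provide a threshold that is almost free of noise. A test star beats it when the noise is low on all of its $k$ leaf edges. This multiplies the effect of the shift by $k$.

**Proposition 4.1.** *As $A\to\infty$, the number of test stars returned as clusters by $\mathcal M_{\Phi_{DB},K,s}$ converges in law to $\min(N,K-1)$, where $N\sim\mathrm{Bin}(M,2^{-k}e^{-kx})$.*

**Blocks.** Take $M$ paths on six vertices, called blocks, each with successive weights
$$A+x,\quad A+x,\quad 4A,\quad A+x,\quad A+x.$$
Join one end of each block to $o$ by a spoke of weight $16A$. For $x=0$, every block lies exactly on the boundary of the homogeneity condition of Pinot et al., since $(4A)^2/A=16A$.

**Proposition 4.2.** *Let $K\ge2M$. As $A\to\infty$, the number of clusters returned by $\mathcal M_{\Phi_{DB},K,s}$ converges in law to $1+M+N$, where $N\sim\mathrm{Bin}(M,q(x))$. There is an absolute constant $c_0>0$ such that $q(0)-q(x)\ge c_0x$ for $x\in[0,1]$.*

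*Proofs.* See Sections 7.1 and 7.2. ∎

## 5 Conclusion

PTClust is not private with its published noise, but its clustering step supplies most of the missing privacy when the number of cuts is limited. The required Laplace scale is of order $s^*$. No admissible index needs more, and the index of DBMSTClu needs that much. The constants were not optimized. We leave open whether the logarithmic factor can be reduced for runs that stop by themselves after few cuts, as in the second part of Corollary 3.1.

# SUPPLEMENTARY MATERIAL

## 6 Proof regarding the lazy simulation

### 6.1 Proof of Theorem 2

Fix $y$, and halt the simulation at its $t$-th read if there is one. We show that it inspects few edges, and then that few inspected edges are starred.

**Step 1: few edges are inspected.** An opened entry that does not end its round causes at least one read. So at most $K+t\le2t$ entries are opened. Let $F^*$ be the union of their options. Each entry adds at most one new edge to this union, so $|F^*|\le2t$.

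For a subtree $D$, let $I(D)$ consist of its edges, in the order of Section 3.2, up to and including the first one with $\rho_e=1$. If there is none, $I(D)$ contains all its edges. We claim that every inspected edge belongs to
$$F^*\ \cup\bigcup_{D\text{ cluster of }F^*}I(D).\tag{1}$$
Let $e\notin F^*$ be inspected for an entry $(F',c)$. Then $e$ lies in the scan of a cluster $C$ of $F'$, so $c$ assigns $0$ to all edges of $C$ that precede $e$. Since the entry was opened, none of these edges has $\rho$-value $1$. As $F'\subset F^*$, the cluster $D$ of $F^*$ containing $e$ is contained in $C$. Hence $e\in I(D)$, which proves the claim.

Now fix any set $F^*$ of at most $2t$ edges. It has at most $3t$ clusters, and their edge sets are disjoint. The sizes $|I(D)|$ are therefore independent. Since $(1-\alpha)/2\ge2/5$, each is dominated by a geometric variable $G\ge1$ with success probability $2/5$. One has
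$$\mathbb E\,e^{G/4}=\frac{2e^{1/4}}{5-3e^{1/4}}<e .$$
Markov's inequality gives
$$\mathbb P\Big[\sum_D|I(D)|\ge24t\Lambda\Big]\le e^{3t-6t\Lambda}.$$
Every such $F^*$ is a union of two sets of at most $t$ edges, so there are at most $(en/t)^{2t}=e^{2t\Lambda}$ choices. Recall that $\Lambda\ge1$. With probability at least $1-e^{-t}$, the set (1) thus has size at most $W:=\lfloor26t\Lambda\rfloor$ for all choices at once. On this event there are at most $W$ inspections.

**Step 2: an inspection rarely finds a star.** Consider the moment just before an inspection. The *history* consists of the entries opened so far and the values of $\rho$ on the edges already inspected. It determines the next edge $e$ and the bit $b$ that the current certificate assigns to $e$.

Suppose that $\rho$ produces this history and that $\rho_e=*$. Let $\rho'$ be obtained by setting $\rho'_e=b$. By induction along the run, $\rho'$ produces the same history, for three reasons.

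- Every entry skipped under $\rho$ is contradicted on a known edge other than $e$. It is still skipped.
- Entries opened before the current one do not involve $e$, because all their edges were inspected. They are opened again, with the same outcome.
- The current entry assigns $b$ to $e$, so it is still opened.

The map $\rho\mapsto\rho'$ is injective and multiplies probabilities by $(1-\alpha)/(2\alpha)$. Hence
$$\mathbb P[\rho_e=*\mid\text{history}]\le\frac{2\alpha}{1+\alpha}\le2\alpha .$$
Take a union bound over the positions of $t$ reads. The probability that the first $W$ inspections include $t$ reads is at most
$$\binom Wt(2\alpha)^t\le(52e\alpha\Lambda)^t=\Big(\frac{52e}{400}\Big)^t\le e^{-t}.$$
Together with Step 1, this proves the theorem. ∎

## 7 Proofs regarding the lower bounds

The *gain* of a cut is the resulting change in $\Phi_{DB}$. In Sections 7.1 and 7.2, we fix the noise and let $A\to\infty$. All noisy weights are then eventually positive. We prove almost sure convergence, which implies convergence in law.

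### 7.1 Proof of Proposition 4.1

**First round.** Cutting the giant spoke gives
$$\Phi_{DB}\ge(n-R)(1-o(1))-R\ge3n/5-o(1).$$
Any other cut separates at most $k+1\le n/5$ vertices from $o$. Since $K\ge2$, it leaves a reference spoke in the cluster of $o$, so that cluster has $\nu\le o(1)$. Such a cut gives $\Phi_{DB}\le n/5+o(1)$. The giant spoke is therefore cut first.

**Rounds $2,\dots,K$.** Assume by induction that only spokes have been cut. At most $K-2$ of them are reference spokes. Both before and after the next cut, the cluster of $o$ has Dispersion $A^5+O(1)$ and Separation at most $A^2+O(1)$. It thus has $\nu=-1+O(A^{-3})$.

Let $\xi_i$ be $x$ plus the largest noise on the leaf edges of test star $i$. Once detached, this star has
$$\nu=1-\frac{A+\xi_i}{A^2+O(1)}=1-A^{-1}-\xi_iA^{-2}+O(A^{-3}).$$
A detached reference star has $\nu=1-A^{-1}+O(A^{-5})$. The gains are as follows.

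| Cut | Gain |
|---|---|
| spoke of test star $i$ | $(k+1)(2-A^{-1}-\xi_iA^{-2})+O(A^{-3})$ |
| reference spoke | $(k+1)(2-A^{-1})+O(A^{-3})$ |
| leaf edge in the cluster of $o$ | $2+o(1)$ |
| edge of a detached star | at most $o(1)$ |

So a spoke is cut again. Almost surely no $\xi_i$ vanishes. For large $A$, the algorithm then cuts a test spoke with $\xi_i<0$ whenever one remains, and a reference spoke otherwise. The events $\{\xi_i<0\}$ are independent, and each has probability $(e^{-x}/2)^k$. ∎

### 7.2 Proof of Proposition 4.2

A cut in one cluster does not affect the gains in another. With no limit on the cuts, each cluster is therefore split at its best edge exactly when that gain is nonnegative. This run will make at most $2M$ cuts, so the limit $K$ plays no role.

**The center.** Suppose that only spokes have been cut and that some spoke remains. The cluster of $o$ contributes at most $o(1)$ to $\Phi_{DB}$. After a spoke is cut, the two parts contribute at least $6\cdot\frac34-o(1)=\frac92-o(1)$.

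After a cut inside a block, the part containing $o$ has at least two vertices and $\nu\le-\frac34+o(1)$. The other part has at most five vertices. Together they contribute at most $\frac72+o(1)$. Hence every block is detached whole.

**A detached block.** It contributes $\frac92+o(1)$. If one of its four light edges is cut, the part containing the middle edge has $\nu<0$, and the other part has at most two vertices. That gain is negative, so only the middle edge can be cut. Each resulting half contributes $\frac94+o(1)$, against $1+o(1)$ after a further cut. The halves are therefore final.

Let $X_0$ be the noisy spoke weight and $X_1,\dots,X_5$ the noisy weights along the block. Let $Y_0,\dots,Y_5$ be the corresponding noises. The gain of the middle cut is
$$\frac{6X_3}{X_0}-\frac{3\big(\max(X_1,X_2)+\max(X_4,X_5)\big)}{X_3}.$$
Since $2X_3^2/X_0=2A+Y_3-Y_0/8+o(1)$, this gain has the sign of $\zeta-2x+o(1)$, where
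$$\zeta=Y_3-Y_0/8-\max(Y_1,Y_2)-\max(Y_4,Y_5).$$
In the limit, blocks thus split independently with probability $q(x)=\mathbb P[\zeta>2x]$. The law of $\zeta$ is a convolution with the Laplace law, so it has a continuous positive density. This density is bounded below on $[0,2]$, which gives $c_0$. ∎

For $0<x\le1$, Hoeffding's inequality now shows that the event $N\ge M(q(0)+q(x))/2$ has limiting probability
$$\text{at least }1-e^{-Mc_0^2x^2/2}\text{ at shift }0,\qquad\text{at most }e^{-Mc_0^2x^2/2}\text{ at shift }x.\tag{2}$$

### 7.3 Proof of Theorem 4

The proof uses the following consequence of group privacy.

**Lemma 2.** *Under the hypotheses of Th. 4, consider either instance. Suppose that a set of outputs has limiting probability at least $e^{-L/4}$ at shift $x$, and at most $e^{-L}$ at shift $x'$. Then $s|x-x'|>\mu L/(8\epsilon)$.*

*Proof.* Otherwise, the two inputs are joined by a chain of $g=\lceil L/(8\epsilon)\rceil$ neighboring pairs. Iterate the privacy inequality along this chain and let $A\to\infty$. Since $\epsilon\ge\sqrt\delta$, we get
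$$e^{-L/4}\le e^{g\epsilon}\big(e^{-L}+\delta/\epsilon\big)\le2e^{1-3L/8}.$$
This is false, because $L\ge16$. ∎

Let $r=n/(K+L)$, and let $r_0$ be a large absolute constant.

**Case 1: $r\ge r_0$.** Use the stars with $k=\lfloor\frac12\log_2r\rfloor$ and $M=\lfloor n/(10(k+1))\rfloor$. For large $r_0$,
$$R\le1+\frac n{10}+\frac{n(k+1)}r\le\frac n5,\qquad M2^{-k}\ge\frac{(K+L)\sqrt r}{20(k+1)}\ge2(K+L).$$
The mean $\lambda=M2^{-k}e^{-kx}$ of $N$ can thus take any value in $(0,2(K+L)]$. Means $\lambda<\lambda'$ correspond to shifts at distance $\ln(\lambda'/\lambda)/k$. Put $J=K-1\ge1$. By Proposition 4.1, in the limit the output reveals whether $N=0$ and whether $N<J$.

First take $\lambda=L/8$ and $\lambda'=L$. The success probability of the binomial is at most $1/2$. So $\mathbb P[N=0]\ge e^{-2\lambda}=e^{-L/4}$ at mean $\lambda$, while $\mathbb P[N=0]\le e^{-L}$ at mean $\lambda'$. Lemma 2 gives
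$$s>\frac{\mu kL}{8\epsilon\ln8}.\tag{3}$$

If $J\ge4L$, take also $\lambda=J-\sqrt{JL}\ge J/2$ and $\lambda'=J+2\sqrt{JL}\le2J$. At mean $\lambda$, Chebyshev's inequality gives $\mathbb P[N<J]\ge1-1/L\ge e^{-L/4}$. At mean $\lambda'$, the Chernoff bound gives
$$\mathbb P[N<J]\le\exp\Big(-\frac{4JL}{2\lambda'}\Big)\le e^{-L}.$$
Moreover $\ln(\lambda'/\lambda)\le6\sqrt{L/J}$. Lemma 2 gives
$$s>\frac{\mu k\sqrt{JL}}{48\epsilon}.\tag{4}$$
Use (3) if $J<4L$ and (4) otherwise. Since $k=\Omega(\ln(2+r))$, we obtain $s=\Omega(s^*)$.

**Case 2: $r<r_0$.** We have $L\le cn$. For small enough $c$, this implies $K\ge n/(2r_0)\ge L$, and also $M:=\lfloor K/6\rfloor\ge2L/c_0^2$. Use the instance with $M$ blocks, for which $6M+1\le n$ and $2M\le K$. Take $x=\sqrt{2L/M}/c_0\le1$. By (2) and Lemma 2,
$$s>\frac{c_0\,\mu\sqrt{ML}}{8\sqrt2\,\epsilon}.$$
Here $M=\Omega(K+L)$ and $\ln(2+r)\le\ln(2+r_0)$. Hence $s=\Omega(s^*)$ again. ∎

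### 7.4 Proof of Theorem 5

With $s=2\mu/\epsilon_0$, the shifts $0$ and $\epsilon_0/2$ give neighboring inputs.

For part 1, use the blocks and apply (2) with $x=\epsilon_0/2$. The limiting error probabilities are at most $e^{-Mc_0^2\epsilon_0^2/8}$. For a large finite $A$, they are at most $e^{-Mc_0^2\epsilon_0^2/16}$. Since $M\ge n/7$, the claim follows.

For part 2, use the stars with $k=1$ and $M=\lfloor n/20\rfloor$. The condition $R\le n/5$ holds because $2\le K\le n/40$. By Proposition 4.1, the probability that no test star is returned as a cluster tends to $(1-e^{-x}/2)^M$. The ratio of these limits at $x=\epsilon_0/2$ and $x=0$ is $(2-e^{-\epsilon_0/2})^M$. For every $\epsilon$ in the stated range, the ratio at a large finite $A$ therefore exceeds $e^\epsilon$. ∎
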